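\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,palatino}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EW}{\mathsf{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cut}{\mathsf{cut}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\wh}{\widehat}
\newcommand{\ty}{\tilde y}
\newcommand{\tx}{\tilde x}

\title{Learning superpositions of arbitrarily squeezed bosonic Gaussian states}
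\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tomography of an $n$-mode bosonic state which is a superposition of $k$ Gaussian states. Such states are easy to simulate classically, but to our knowledge no algorithm was known to learn them in $\poly(n,1/\eps)$ time even for $k=2$, where $\eps$ is the target trace distance. We give a proper learner that runs in time $(nk\cR/\eps)^{\poly(k)}\cdot\widetilde O(\log E)$. Here $\cR$ bounds the $\ell_1$ norm of the amplitudes, $E$ bounds the energy of the components, and no separation is assumed. The main tool is a non-commutative version of the cluster-isolating polynomial that Chen and Narayanan~\cite{CN24} introduced for learning ReLU networks.
\end{abstract}

\section{Introduction}

We consider the problem of learning a bosonic state of low \emph{Gaussian rank}. The unknowns are pure Gaussian states $\phi_1,\ldots,\phi_k$ on $n$ modes and \emph{amplitudes} $\alpha_1,\ldots,\alpha_k\in\C$. The learner receives copies of the unit vector
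\begin{equation}
    \psi \triangleq \sum_{j=1}^k \alpha_j\phi_j
\end{equation}
and must describe a state within trace distance $\eps$ of $\psi$. It knows bounds $\cR\ge1$ and $E\ge16$ such that
\begin{equation}
    \sum_j|\alpha_j|\le\cR \qquad\text{and}\qquad \langle\phi_j|\,2\wh N+n\,|\phi_j\rangle\le E\quad\text{for all } j\,,
\end{equation}
where $\wh N$ is the photon number. Nothing else is assumed. The components may nearly coincide and cancel, or be squeezed along unrelated directions by very different amounts.

This class contains cat states, truncated GKP states~\cite{GKP01}, and their images under any Gaussian circuit. It underlies a family of classical simulation algorithms for non-Gaussian optics~\cite{BQT21,DK24,HTFY25}. Much less is known about learning it. Tomography of general energy-bounded states needs exponentially many copies~\cite{MMB25}. The case $k=1$ is well understood~\cite{MMB25,CFG26}, and there the dependence on the energy can be made doubly logarithmic~\cite{BMEM25}. There are also guarantees for states obtained by applying one Gaussian unitary to a product state or to a state that is non-Gaussian on few modes~\cite{MMB25,ZLM24,IWD25}. These do not cover a superposition of two generic Gaussian states.

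The closest results are two recent ones. Arunachalam and Dutt~\cite{AD26} reduce tomography of bounded superpositions over a class of states to weak agnostic learning of that class, and they list decompositions over Gaussian states among their open directions. Arulandu et al.~\cite{ACC26} give agnostic learners for bosonic Gaussian states, and show that agnostic tomography in time $\poly(n,1/\eps)$ would imply $\mathsf{NP}\subseteq\mathsf{BQP}$. The reduction of~\cite{AD26} calls its learner at fidelity $\poly(\eps/\cR)$, where we know of no polynomial-time weak learner. Moreover, the number of terms it outputs grows with $1/\eps$. We avoid agnostic learning and prove the following.

\begin{theorem}\label{thm:main}
There is an algorithm which, given copies of $\psi$, outputs with probability at least $9/10$ a superposition of at most $k$ Gaussian states within trace distance $\eps$ of $\psi$. Its runtime and copy complexity are
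\[
    (nk\cR/\eps)^{\poly(k)}\cdot\log E\cdot\log\log E\,.
\]
\end{theorem}

\noindent For fixed $k$, the runtime is therefore polynomial even when the energy is exponential in $n$. The algorithm measures one copy at a time. It finds the components using only Gaussian unitaries and heterodyne detection. A last step, which fits the amplitudes, uses Gaussian unitaries controlled by one qubit. We charge unit cost for real arithmetic and for one- and two-mode Gaussian gates, however much they squeeze, and we treat standard matrix decompositions as exact.

\subsection{Comparison to~\cite{CN24}.}

Chen and Narayanan learn a signed sum of $k$ ReLUs whose weight vectors may be arbitrarily close. They contract the moment tensors along a random direction and group the neurons at one fixed scale $\Delta$. They then construct a polynomial of degree at most $k^2$ which is $1$ on one group and $0$ on the others. Its coefficients are bounded in terms of $\Delta$ and $k$, whatever the distances inside the groups. Each group is thus exposed by a bounded combination of a few contracted moments, which can be found by enumeration.

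The heterodyne density of $\psi$ is a sum of $k^2$ complex Gaussians with complex weights, so the same plan is natural here. It meets two obstacles.

The first is that our terms have the form $e^{bt+at^2/2}$, whereas power sums correspond to $e^{bt}$. The linear factors $x-x_i$ of the polynomial become differential operators $\partial-b_i-a_it$, and these do not commute. Liu and Moitra~\cite{LM21} used such operators for classical mixtures, eliminating components one at a time with orders that double at each step. We need order $\poly(k)$ and no dependence on distances inside a group. Our observation is that the operators almost commute on a very large circle in the complex plane, so the polynomial of~\cite{CN24} bounds the isolating operator there. That operator has rational coefficients of degree $\poly(k)$, which lets us carry the bound back to the origin (Lemma~\ref{lem:poly}). The Wronskian factorization we use is classical~\cite{Pol22}, and Wronskians were used to count zeros of such sums in~\cite{VP75}.

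The second obstacle is that moments give additive accuracy, which costs $\poly(E)$. We therefore enclose a component in a phase-space ellipsoid, adapt the measurement to the ellipsoid, and shrink it repeatedly. When this gets stuck, the polynomial lets us guess a constraint that permanently excludes another component. Fewer than $k$ guesses are needed. Splitting along a thin direction is an idea of Moitra and Valiant~\cite{MV10}, Gaussian reweighting of samples appears in~\cite{BV08}, and adaptive unsqueezing appears in~\cite{BMEM25}. The clustering errors in~\cite{MV10} compound from level to level. Our reweighted densities remain exact sums of Gaussians, so one accuracy serves every level.

\section{Preliminaries}

\paragraph{Notation.}
Let $d\triangleq2n$, and assume without loss of generality that $k\ge2$ and $\eps\le1/2$. We write $\norm{\cdot}$ for the Euclidean, $L^2$ or operator norm, and $\norm{p}_1$ for the sum of the moduli of the coefficients of a polynomial $p$. For an entire function $f$, let $[t^m]f$ be its $m$-th Taylor coefficient and let $|f|_r\triangleq\max_{|t|\le r}|f(t)|$. The symbols $O(\cdot)$ and $\lesssim$ hide absolute constants. We use $c,c_0,c_1,\ldots$ for sufficiently small absolute constants and $C_0,C_1,\ldots$ for sufficiently large ones.

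For unit vectors, let $\dist(\phi,\phi')\triangleq\min_{\vartheta}\norm{\phi-e^{\mathrm i\vartheta}\phi'}$. This bounds the total variation distance between the outcomes of any measurement.

\subsection{Gaussian measures}

We use the Carbery--Wright inequality~\cite{CW01}: if $p$ is a nonzero real polynomial of degree $e\in\{1,2\}$ in a nondegenerate Gaussian vector, then $\Pr[|p|\le u\sqrt{\E p^2}]\lesssim u^{1/e}$.

\begin{lemma}\label{lem:gauss}
Let $X,X'$ be nondegenerate Gaussian vectors, $\ell\ne0$ a real affine function, and $h\ge0$ a quadratic polynomial.
\begin{enumerate}
    \item[(a)] $\E\min(1,\ell(X)^{-2})\lesssim(\E\,\ell(X)^2)^{-1/2}$.
    \item[(b)] If $X$ and $X'$ are within total variation distance $1/4$, then $\E h(X')\lesssim\E h(X)$.
    \item[(c)] $\E h(X)^2\lesssim(\E h(X))^2$. If $\E h(X)\le c$, then also $\E(e^{h(X)}-1)^2\lesssim(\E h(X))^2$.
\end{enumerate}
\end{lemma}

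\begin{proof}
For (a), apply Carbery--Wright inside $\int_0^1\Pr[|\ell(X)|\le u^{-1/2}]\,du$. For the rest, write $h$ as a sum of squares of affine functions. If $\E\,\ell(X)^2=s^2$, then $|\ell(X')|\le2s$ with probability at least $1/2$. Carbery--Wright then gives $\E\,\ell(X')^2\lesssim s^2$, proving (b). Hypercontractivity and the triangle inequality give $(\E h^m)^{1/m}\le2m\,\E h$. Part (c) follows by expanding the exponential.
\end{proof}

\subsection{Gaussian states}\label{sec:states}

We recall some standard facts~\cite{Fol89,Ser17}. A Gaussian state is a unit vector in $L^2(\R^n)$ which is the exponential of a complex quadratic polynomial. Equivalently, it is $U|0\rangle$ for a Gaussian unitary $U$. Its Wigner function is a Gaussian probability density in $x=(q_1,p_1,\ldots,q_n,p_n)\in\R^d$. Let $\EW_j$ denote expectation under the Wigner function of $\phi_j$. We normalize the vacuum covariance to $\Id/2$, so that $\EW_j[\norm{x}^2]\le E$. A \emph{frame} is an affine symplectic system of coordinates on $\R^d$. Gaussian unitaries implement changes of frame. In every frame, the uncertainty principle gives $\EW_j[q_a^2+p_a^2]\ge1$.

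The Bargmann representation sends a vector $\phi$ to an entire function $\Phi$ on $\C^n$ with $|\Phi(z)|\le\norm{\phi}e^{\norm{z}^2/2}$. Creation and annihilation operators become $z_a$ and $\partial/\partial z_a$, and the vacuum becomes $1$. Call a function
\[
    F(\xi)=\lambda\exp\bigl(\mu^\top\xi+\tfrac12\xi^\top S\xi\bigr),\qquad \lambda\ne0,\quad S=S^\top,
\]
with complex parameters a \emph{Gaussian term} if $|F(\xi)|\le e^{\norm{\xi}^2/2}$ for all complex $\xi$. The Bargmann function of a Gaussian state is a Gaussian term. Letting $\xi\to\infty$, and then taking $\xi=\bar\mu/2$, shows that every Gaussian term satisfies
\begin{equation}\label{eq:term}
    \norm{S}\le1\qquad\text{and}\qquad|\lambda|\le e^{-\norm{\mu}^2/4}\,.
\end{equation}
The \emph{parameter distance} between two terms is $\norm{\mu-\mu'}+\norm{S-S'}$.

Heterodyne detection of $\phi$ returns a sample from the density $|f|^2$, where
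\begin{equation}\label{eq:het}
    f(x)\triangleq(2\pi)^{-n/2}e^{-\norm{x}^2/4}\,\Phi(z),\qquad z_a=(q_a-\mathrm ip_a)/\sqrt2\,.
\end{equation}
The map $\phi\mapsto f$ is a linear isometry into $L^2(\R^d)$. The density $|f|^2$ is the Wigner function convolved with $\mathcal N(0,\Id/2)$. By applying a Gaussian unitary first, we can perform this measurement in any frame.

\begin{lemma}\label{lem:param}
Let $\phi$ be a Gaussian state with $\int\norm{x}^2|f|^2\le E'$, where $E'\ge1$. Any parameters within distance $u\le c/E'$ of the Bargmann parameters of $\phi$ define a Gaussian state $\phi'$ with $\dist(\phi,\phi')\lesssim uE'$.
\end{lemma}

\begin{proof}
The change of parameters replaces $f$ by $fe^{Q}$, where $|Q|\le u(1+\norm{x}^2)$. By Lemma~\ref{lem:gauss}(c), $\norm{fe^Q-f}\lesssim uE'$. Now normalize.
\end{proof}

\subsection{Estimating overlaps}

To choose among candidate outputs, we need their fidelities with $\psi$. We specify a Gaussian state $\chi=U|0\rangle$ by a circuit $U$, which fixes its phase.

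\begin{lemma}\label{lem:test}
Given Gaussian states $\chi,\chi'$, one can estimate $\langle\psi|\chi'\rangle\langle\chi|\psi\rangle$ and $\langle\chi|\chi'\rangle$ to error $u$, with failure probability $u'$, using $O(u^{-2}\log(2/u'))$ Hadamard tests of Gaussian unitaries.
\end{lemma}

\begin{proof}
The operator $|\chi'\rangle\langle\chi|$ is the average of $U'e^{\mathrm i\vartheta\wh N}U^\dagger$ over uniform $\vartheta\in[0,2\pi]$. Test this random unitary on $\psi$, test $U^\dagger U'$ on the vacuum, and apply Hoeffding's inequality.
\end{proof}

\section{Polynomial construction}\label{sec:poly}

In this section $K\ge2$ and $0<\Delta,\eta\le1/2$. Given exponents $Q_j(t)=b_jt+a_jt^2/2$ and polynomials $p_j$ of degree at most $2$, all complex, write
\[
    f=\sum_{j=1}^Kp_je^{Q_j}\qquad\text{and}\qquad f_I=\sum_{j\in I}p_je^{Q_j}\quad\text{for }I\subseteq[K]\,.
\]
Our goal is the following polynomial in $\partial=d/dt$, which extracts $f_I(0)$ from $f$.

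\begin{lemma}\label{lem:poly}
Suppose $|a_j|,|b_j|\le1$ for all $j$, and $|a_j-a_l|+|b_j-b_l|\ge\Delta$ whenever $j\in I$ and $l\notin I$. Let $M=42K^2$. There are $\beta_0,\ldots,\beta_M\in\C$ of modulus at most $(K/\Delta\eta)^{\poly(K)}$ such that, for every choice of $p_1,\ldots,p_K$,
\[
    \Bigl|\sum_{m=0}^M\beta_m\,[t^m]f-f_I(0)\Bigr|\le\eta\sum_j\norm{p_j}_1\,.
\]
\end{lemma}

\noindent We start from the polynomial of~\cite{CN24}, which we read as a B\'ezout identity.

\begin{lemma}\label{lem:bezout}
Let $x_1,\ldots,x_N$ lie in the closed unit disc, with repetitions allowed. Let $\emptyset\ne J\subsetneq[N]$, and suppose $|x_s-x_{s'}|\ge\Delta$ for $s\in J$ and $s'\notin J$. Put $A=\prod_{s\in J}(x-x_s)$ and $B=\prod_{s\notin J}(x-x_s)$. Then $(u,v)\mapsto uA+vB$ is a bijection from pairs with $\deg u<\deg B$ and $\deg v<\deg A$ to polynomials of degree less than $N$. Its inverse has norm at most $(N/\Delta)^{O(N^2)}$.
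\end{lemma}

\begin{proof}
The polynomial of~\cite{CN24} is $p=\prod_{s\notin J}(1-A(x)/A(x_s))$. It has degree at most $N^2$, and $\norm{p}_1\le(4/\Delta)^{N^2}$. Its $s$-th factor is divisible by $x-x_s$ and is congruent to $1$ modulo $A$. Hence $B\mid p$ and $A\mid1-p$.

Given $r$ of degree less than $N$, let $u$ be the remainder of $r(1-p)/A$ modulo $B$, and let $v$ be the remainder of $rp/B$ modulo $A$. Then $uA+vB\equiv r$ modulo $AB$, and comparing degrees gives equality. So the map is onto, and hence bijective. For polynomials of degree at most $2N^2$, taking the quotient by $x-x_s$ multiplies $\norm{\cdot}_1$ by at most $2N^2$. Since $\norm{A}_1,\norm{B}_1\le2^N$, the norm bound follows.
\end{proof}

\noindent Next we transfer this to differential operators, assuming that the derivatives $Q_j'$ are separated far from the origin. Define $\rho(\Delta)\triangleq(K/\Delta)^{C_0K^2}$.

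\begin{lemma}\label{lem:annulus}
Let $\rho=\rho(\Delta)$ and $\sigma\ge1$. Suppose that on the annulus $\rho/2\le|t|\le3\rho$ we have $|Q_j'|\le\sigma$ for all $j$, and $|Q_j'-Q_l'|\ge\Delta\sigma$ for $j\in I$ and $l\notin I$. Then for all $0<r\le1$,
\[
    |f_I|_{r/4}\le\rho^{O(K^2)}\,r^{-21K^2}\,|f|_r\,.
\]
\end{lemma}

\begin{proof}
We may assume $\emptyset\ne I\subsetneq[K]$. List the distinct functions $t^ee^{Q_j}$, $e\in\{0,1,2\}$, as $h_1,\ldots,h_N$, where $N\le3K$. Put those coming from $I$ first, as the indices $J=[N_1]$, and let $Q_{(s)}$ be the exponent of $h_s$. These functions are linearly independent. So the Wronskian of any sublist is $\exp(\sum Q_{(s)})$ times a nonzero polynomial of degree at most $2N^2$.

Let $W$ be this polynomial for the whole list. By Cramer's rule, there are polynomials $P_m$ of degree at most $2N^2$ with
\begin{equation}\label{eq:cramer}
    \sum_{m<N}P_m\,f^{(m)}=Wf_I\qquad\text{for every choice of }p_1,\ldots,p_K\,.
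\end{equation}
At any point where $W\ne0$, this identity determines the values $P_m/W$ uniquely. Rescale it so that $\norm{W}_1=1$.

\emph{Factorization.} For $s\le N_1$, let $W_s$ be the polynomial part of the Wronskian $\mathrm{Wr}(h_1,\ldots,h_s)$, and let $W_0=1$. Define
\[
    y_s=\frac1\sigma\Bigl(Q_{(s)}'+\frac{W_s'}{W_s}-\frac{W_{s-1}'}{W_{s-1}}\Bigr),\qquad L_A=(\partial/\sigma-y_{N_1})\cdots(\partial/\sigma-y_1)\,.
\]
The product of the first $s$ factors kills $h_1,\ldots,h_s$. Indeed, by induction the product of the first $s-1$ factors is the operator $F\mapsto\sigma^{1-s}\,\mathrm{Wr}(h_1,\ldots,h_{s-1},F)/\mathrm{Wr}(h_1,\ldots,h_{s-1})$, and $\sigma y_s$ is the logarithmic derivative of its value at $F=h_s$. Thus $L_Af_I=0$. In the same way, the list $h_{N_1+1},\ldots,h_N$ gives functions $y_{N_1+1},\ldots,y_N$ and an operator $L_B$ with $L_B(f-f_I)=0$.

\emph{A large circle.} The polynomial $W$ and the polynomials in the two factorizations have at most $4N^3$ zeros in total. Put $\rho_0=\rho/(20N^3)$. Some circle centered at $0$ with radius in $[\rho,2\rho]$ is at distance at least $2\rho_0$ from all these zeros. Fix $t_0$ on it, and set $x_s=Q_{(s)}'(t_0)/\sigma$. These nodes satisfy the hypothesis of Lemma~\ref{lem:bezout}. On the disc $|t-t_0|\le\rho_0$ we have $|y_s-Q_{(s)}'/\sigma|\le4N^2/\rho_0\le1$, and so $|y_s|\le2$. By Cauchy's estimate,
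\[
    |y_s(t_0)-x_s|\le4N^2/\rho_0\qquad\text{and}\qquad|y_s^{(e)}(t_0)|\le2\,e!/\rho_0^{\,e}\quad\text{for }e\ge1\,.
\]
For $e<N-N_1$, use the Leibniz rule to expand $(\partial/\sigma)^eL_A$ in powers of $\partial/\sigma$, with coefficients on the left. There are $N^{O(N)}$ terms. Each term containing a derivative of some $y_s$ has coefficient at most $N^{O(N)}/\rho$ at $t_0$. The remaining terms are those of the commutative product. So at $t_0$ the coefficients are within $N^{O(N)}/\rho$ of those of $x^eA(x)$. The same holds for $(\partial/\sigma)^eL_B$ and $x^eB(x)$ when $e<N_1$.

For large $C_0$, this perturbation leaves the map of Lemma~\ref{lem:bezout} invertible and at most doubles the norm of its inverse. Hence there are polynomials $u,v$ of norm at most $(N/\Delta)^{O(N^2)}$ such that
\[
    \bigl(u(\partial/\sigma)L_AF+v(\partial/\sigma)L_BF\bigr)(t_0)=F(t_0)\qquad\text{for every analytic }F\,.
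\]
Taking $F=f_I$ gives $(v(\partial/\sigma)L_Bf)(t_0)=f_I(t_0)$. This operator has order less than $N$, so by uniqueness its coefficients are the numbers $P_m(t_0)/W(t_0)$. They are therefore at most $(N/\Delta)^{O(N^2)}\le\rho$ in modulus. Thus $|P_m|\le\rho|W|\le\rho^{O(N^2)}$ on the whole circle. The maximum principle gives $|P_m|_1\le\rho^{O(N^2)}$.

\emph{A small circle.} Some circle centered at $0$ with radius in $[r/4,r/2]$ is at distance at least $r/(20N^2)$ from every zero $z$ of $W$. On this circle, $|t-z|\ge(1+|z|)\,r/(40N^2)$. Since $\norm{W}_1=1$, multiplying over the zeros gives $|W(t)|\ge(r/40N^2)^{2N^2}$. Also $|f^{(m)}(t)|\le m!\,(2/r)^m|f|_r$ there. Insert these bounds into Eq.~\eqref{eq:cramer}, apply the maximum principle to $f_I$, and use $2N^2+N\le21K^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
We apply Lemma~\ref{lem:annulus} twice, first to separate the $a_j$ and then the $b_j$. Let $\rho_1=\rho(\Delta/8)$, $\Delta'=\Delta/(24K\rho_1)$, and $\rho_2=\rho(\Delta'/16)$. Join $j$ and $l$ if $|a_j-a_l|\le\Delta'$, and let $G$ be a connected component of this graph.

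On the annulus for $\rho_2$ we have $|Q_j'|\le4\rho_2$. For $j\in G$ and $l\notin G$ we also have $|Q_j'-Q_l'|\ge\Delta'\rho_2/2-2\ge\Delta'\rho_2/4$. So Lemma~\ref{lem:annulus} with $\sigma=4\rho_2$ bounds $|f_G|_{r/4}$ in terms of $|f|_r$.

Now multiply $f_G$ by $e^{-a_{j_0}t^2/2}$ for some $j_0\in G$. This changes moduli on the unit disc by a factor of at most $2$. The new quadratic coefficients are at most $K\Delta'=\Delta/(24\rho_1)$. For $j\in G\cap I$ and $l\in G\setminus I$ we have $|b_j-b_l|\ge\Delta/2$. On the annulus for $\rho_1$, the new exponents therefore satisfy $|Q_j'|\le2$ and $|Q_j'-Q_l'|\ge\Delta/4$. So Lemma~\ref{lem:annulus} with $\sigma=2$ bounds $|f_{G\cap I}(0)|$ in terms of $|f_G|_{r/4}$. Summing over $G$ gives
\[
    |f_I(0)|\le\Gamma r^{-M}|f|_r\quad\text{for all }0<r\le1,\qquad\text{where }\Gamma=(K/\Delta)^{O(K^6)}\,.
\]
Every Taylor coefficient of $f$ is at most $|f|_1\le5\sum_j\norm{p_j}_1$. Taking $r=\eta/(10\Gamma)$ and summing the tail, we get
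\[
    |f_I(0)|\le\Gamma r^{-M}\sum_{m\le M}\bigl|[t^m]f\bigr|+\eta\sum_j\norm{p_j}_1\,.
\]
The value $f_I(0)$ is a linear functional of the vector $\bigl(([t^m]f)_{m\le M},(p_j)_j\bigr)$, and the right side is a weighted $\ell_1$ norm of that vector. By Hahn--Banach, $f_I(0)$ equals $\sum_m\beta_m[t^m]f$, with $|\beta_m|\le\Gamma r^{-M}$, plus a functional of $(p_j)_j$ of norm at most $\eta$.
\end{proof}

\noindent A random contraction, as in~\cite{CN24}, now gives the multivariate statement that we will use. Call an operator \emph{elementary} if it is a product of two operators of the form $u_0+u^\top\xi+v^\top\nabla$ with $|u_0|,\norm{u},\norm{v}\le1$.

\begin{proposition}\label{prop:isolate}
Let $F_1,\ldots,F_K$ be Gaussian terms on $\C^d$, and let $\sum_j|\alpha_j|\le\cR$. Put $F=\sum_j\alpha_jF_j$ and $F_I=\sum_{j\in I}\alpha_jF_j$. Suppose the terms in $I$ are at parameter distance at least $\Delta$ from the others. With probability at least $1/2$ over a uniformly random unit vector $g\in\R^d$, there are $\beta_0,\ldots,\beta_M$ of modulus at most $(dK\cR/\Delta\eta)^{\poly(K)}$ such that, for every elementary $D$,
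\[
    \Bigl|\sum_{m=0}^M\beta_m\,[t^m](DF)(tg)-(DF_I)(0)\Bigr|\le\eta\,.
\]
\end{proposition}

\begin{proof}
Write $g$ as a normalized Gaussian vector, and apply Carbery--Wright to real and imaginary parts. With probability at least $1/2$, all $j\in I$ and $l\notin I$ satisfy
\[
    |g^\top(\mu_j-\mu_l)|+|g^\top(S_j-S_l)g|\ge\Delta/\poly(dK)\,.
\]
Let $Z=dK\cR/\Delta\eta$ and $B=Z^{C_1}$. We can write $(DF_j)(tg/B)=p_j(t)e^{Q_j(t)}$, where $b_j=g^\top\mu_j/B$, $a_j=g^\top S_jg/B^2$, and $\deg p_j\le2$. By Eq.~\eqref{eq:term},
\[
    \norm{p_j}_1\lesssim(1+\norm{\mu_j})^2e^{-\norm{\mu_j}^2/4}\lesssim1\,.
\]
Apply Lemma~\ref{lem:poly} to the terms with $\norm{\mu_j}\le B$, with gap $\Delta/(B^2\poly(dK))$ and error $c\eta/\cR$. This gives coefficients of modulus at most $(ZB)^{\poly(K)}$, independent of $D$, for which these terms contribute error at most $\eta/2$. Each remaining term is $O(e^{-B^2/8})$ on $|t|\le1$, and so are its Taylor coefficients. These terms contribute at most $(ZB)^{\poly(K)}e^{-B^2/8}$, which is at most $\eta/2$ for large $C_1$. Finally, replace $\beta_m$ by $\beta_mB^{-m}$.
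\end{proof}

\section{Algorithm and analysis}\label{sec:algo}

We now analyze \textsc{GaussLearn} (Algorithm~\ref{alg:main}). It searches for frames in which some component has low energy, extracts a list of Gaussian states from each frame, and returns the best combination of at most $k$ of them. We regard every polynomial as a function on phase space, whatever coordinates it is written in.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{\textsc{GaussLearn}($\psi,\eps$)}\label{alg:main}
\KwIn{Copies of $\psi$, bounds $k,\cR,E$, target error $\eps$}
\KwOut{A superposition of at most $k$ Gaussian states}
$\mathcal P\gets\emptyset$, \quad $\mathcal Q_0\gets\{((\theta/E)\norm{x}^2,\,0)\}$, \quad $\mathcal Q_1,\ldots,\mathcal Q_k\gets\emptyset$.\;
\For{$r=0,\ldots,k-1$ and $(H_0,H_1)\in\mathcal Q_r$}{
  \For{at most $\lceil3d\ln(E/\theta)\rceil+1$ iterations\label{step:loop}}{
    $H\gets H_0+H_1$. Form an estimate $\wh X$ of $X_{[k]}$ with error $\zeta_0$. \tcp*{\S\ref{sec:windows}}
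    $h\gets\cut(\wh X,\zeta_0)$. \tcp*{\S\ref{sec:shrink}}
    \lIf{$\det\nabla^2(H+h)<2\det\nabla^2H$}{exit the loop}
    $H_0\gets(1-\frac1{4d})H_0+h$.\;
  }
  Run \textsc{Refine} in the frame of $H$ with $E'=\delta^{-2}$. Add its output to $\mathcal P$. \tcp*{\S\ref{sec:refine}}
  For each $\wh X\in\textsc{List}(H,\delta^2,\zeta_1)$, add $(H_0,\,H_1+\cut(\wh X,\zeta_1))$ to $\mathcal Q_{r+1}$.\label{step:branch}\;
}
\Return{the combination of at most $k$ states of $\mathcal P$ with highest estimated fidelity.} \tcp*{\S\ref{sec:final}}
\end{algorithm}

With $\Lambda=(nk\cR/\eps)^{\poly(k)}$ as in Lemma~\ref{lem:dominate}, the parameters are
\begin{equation}\label{eq:params}
\begin{gathered}
    \tau=\frac{\eps}{40k},\qquad\Delta=\frac{c_1\tau}{k\cR},\qquad\theta=c_2\Delta,\qquad\nu=\frac{\theta}{4dk(d+1)\Lambda},\qquad\zeta_0=\frac{\nu}{16},\\
    \Theta=\frac{d\cR^4}{c_3\zeta_0^2},\qquad\zeta_1=\frac{\nu\zeta_0}{8\cR^2\Theta},\qquad\kappa=c_4\Bigl(\frac{\zeta_1}{\cR^2}\Bigr)^4,\qquad\delta=\kappa^{2k+3}\,.
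\end{gathered}
\end{equation}
All of them and their inverses are at most $(nk\cR/\eps)^{\poly(k)}$, and none depends on $E$.

In \S\ref{sec:cluster} we reduce the problem to finding one state near each significant cluster. In \S\ref{sec:windows} we turn Proposition~\ref{prop:isolate} into the subroutine \textsc{List}. The search for frames is analyzed in \S\ref{sec:shrink} and \S\ref{sec:branch}, and \textsc{Refine} in \S\ref{sec:refine}. Theorem~\ref{thm:main} is proved in \S\ref{sec:final}.

\subsection{Basic clustering}\label{sec:cluster}

Join $j$ and $l$ if $\dist(\phi_j,\phi_l)\le\Delta$, and call the connected components \emph{clusters}. They are used only in the analysis. Each has diameter at most $(k-1)\Delta$. For $T\subseteq[k]$ let $\psi_T\triangleq\sum_{j\in T}\alpha_j\phi_j$. Call a cluster $\cC$ \emph{big} if $\norm{\psi_\cC}\ge\tau$.

\begin{lemma}\label{lem:suffice}
For each big cluster $\cC$, let $\chi_\cC$ be a state within distance $\Delta$ of one of its members. Then $\norm{\psi-\sum_\cC\alpha_\cC\chi_\cC}\le\eps/20$ for some coefficients with $|\alpha_\cC|\le\cR$.
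\end{lemma}

\begin{proof}
Dropping the other clusters costs at most $k\tau$. Replacing each remaining $\phi_j$ by a phase times $\chi_\cC$ costs at most $k\Delta\cR$ in total.
\end{proof}

\noindent From now until \S\ref{sec:final}, fix a big cluster $\cC$ and an index $i\in\cC$.

\subsection{Windows and contracted moments}\label{sec:windows}

A \emph{window} is a quadratic polynomial $H\ge0$ with positive definite Hessian. By Williamson's theorem, we can compute a frame in which
\[
    H=H_{\min}+\sum_{a=1}^n\omega_a(q_a^2+p_a^2)=H_{\min}+\norm{y}^2,\qquad y\triangleq(\sqrt{\omega_a}\,q_a,\sqrt{\omega_a}\,p_a)_{a\in[n]}\,.
\]
Fix one such frame for each $H$, and let $f_j$ be the function~\eqref{eq:het} for $\phi_j$ in that frame. Define
\[
    w_j\triangleq e^{-\norm{y}^2/4}f_j,\qquad\ty\triangleq(1,y),\qquad X_T\triangleq\int\ty\ty^\top\Bigl|\sum_{j\in T}\alpha_jw_j\Bigr|^2dx\,.
\]
We identify $\ell=(\ell_0,\ell')\in\R^{1+d}$ with the affine function $\ell^\top\ty$. Then $\ell^\top X_T\ell=\norm{\ell\sum_{j\in T}\alpha_jw_j}^2$. For each pair $(j,l)$, the complex Gaussian integral
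\[
    F_{jl}(\xi)\triangleq\int e^{\xi^\top y}\,\overline{w_j}w_l\,dx=\lambda_{jl}\exp\bigl(\mu_{jl}^\top\xi+\tfrac12\xi^\top S_{jl}\xi\bigr)
\]
is a Gaussian term, because $|e^{\xi^\top y-\norm{y}^2/2}|\le e^{\norm{\xi}^2/2}$ and $\int|f_jf_l|\le1$. This holds whatever the energies of the components are.

For a unit vector $g$, define the contracted moments
\[
    Y_m\triangleq\frac1{m!}\,\E\bigl[(g^\top y)^m\,\ty\ty^\top e^{-\norm{y}^2/2}\bigr]\,,
\]
where $y$ is obtained by heterodyne detection of $\psi$ in the frame of $H$. After division by $m!$, the matrix being averaged has norm $O(1)$. By Hoeffding's inequality, $Y_m$ can be estimated to error $u$ with failure probability $u'$ from $\poly(d/u)\log(2/u')$ copies. In particular, this applies to $Y_0=X_{[k]}$. Other matrices $X_T$ can be recovered in a list.

\begin{lemma}\label{lem:list}
For $0<\Delta',\zeta\le1/2$, there is a procedure $\textsc{List}(H,\Delta',\zeta)$ which outputs a list of real symmetric matrices using $(nk\cR/\Delta'\zeta)^{\poly(k)}$ time and copies, with the following guarantee.

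Call a pair $(j,l)$ \emph{visible} if $|\lambda_{jl}|\ge\gamma\triangleq c_0(\zeta/\cR^2)^2$. Fix $T\subseteq[k]$, and suppose the visible pairs in $T\times T$ are at parameter distance at least $\Delta'$ from the visible pairs outside $T\times T$. Then with probability at least $1-1/(100k^2)$, the list contains some $\wh X$ with $\norm{\wh X-X_T}\le\zeta$.
\end{lemma}

\begin{proof}
Join two pairs if their parameter distance is less than $\Delta'/k^2$. Let $I$ be the union of the connected components which contain a visible pair of $T\times T$. Then $I$ is at distance at least $\Delta'/k^2$ from its complement, and it has the same visible pairs as $T\times T$. By Eq.~\eqref{eq:term},
\[
    \Bigl\|\int\ty\ty^\top\overline{w_j}w_l\Bigr\|\le|\lambda_{jl}|\,(2+\norm{\mu_{jl}}^2)\lesssim|\lambda_{jl}|^{1/2}\,.
\]
So the matrix $X'=\sum_{(j,l)\in I}\overline{\alpha_j}\alpha_l\int\ty\ty^\top\overline{w_j}w_l$ is within $O(\cR^2\sqrt\gamma)\le\zeta/4$ of $X_T$.

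Let $F=\sum_{j,l}\overline{\alpha_j}\alpha_lF_{jl}$. As $D$ ranges over $1$, $\partial_a$ and $\partial_a\partial_b$, the numbers $[t^m](DF)(tg)$ are the entries of $Y_m$, and the numbers $(DF_I)(0)$ are the entries of $X'$. Apply Proposition~\ref{prop:isolate} with $K=k^2$, total weight $\cR^2$, and $\eta=\zeta/(4(d+1))$. With probability at least $1/2$ over $g$, we get $\norm{\sum_m\beta_mY_m-X'}\le\zeta/4$ for some $|\beta_m|\le B=(nk\cR/\Delta'\zeta)^{\poly(k)}$.

The procedure draws $g$ and forms estimates $\wh Y_0,\ldots,\wh Y_M$ with error $c\zeta/(MB)$. It outputs $\mathrm{Re}\sum_m\beta_m\wh Y_m$ for every choice of $\beta_0,\ldots,\beta_M$ from a $(c\zeta/M)$-net of the disc of radius $B$. It repeats this for $O(\log k)$ independent directions $g$. Since $M=O(k^4)$, the cost is as claimed.
\end{proof}

\subsection{Shrinking a window}\label{sec:shrink}

Say that a window $H$ is \emph{good} if $\EW_i[H]\le2\theta$. Heterodyne noise adds $\sum_a\omega_a$ to the mean of $H$, and $\sum_a\omega_a\le\EW_i[H]$ by the uncertainty principle. So a good window satisfies
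\begin{equation}\label{eq:good}
    H_{\min}\le1,\qquad\sum_a\omega_a\le1,\qquad\int\norm{y}^2|f_i|^2\le4\theta\,.
\end{equation}
We want to shrink $H$ in the directions where the data is thin. The danger is that interference makes the data thin in a direction where $\phi_i$ is wide. A second use of Proposition~\ref{prop:isolate} rules this out.

\begin{lemma}\label{lem:dominate}
There is $\Lambda=(nk\cR/\eps)^{\poly(k)}$ such that, for every good window and every $T\supseteq\cC$,
\[
    \int\ty\ty^\top|f_i|^2\preceq\Lambda\,X_T\,.
\]
\end{lemma}

\begin{proof}
Let $\hat w_j=w_j/\norm{w_j}$. For $j\in\cC$, Eq.~\eqref{eq:good} and Lemma~\ref{lem:gauss}(b,c) show that $w_j$ and $\hat w_j$ are within $O(\theta)$ of $f_j$.

We claim that $\dist(\hat w_j,\hat w_l)>\Delta/2$ for $j\in\cC$ and $l\notin\cC$. If not, then $\dist(\hat w_l,f_i)\le1/4$, and Lemma~\ref{lem:gauss}(b) gives $\int\norm{y}^2|\hat w_l|^2\lesssim\theta$. By Lemma~\ref{lem:gauss}(c), the function $e^{\norm{y}^2/4}\hat w_l$ is then within $O(\theta)$ of $\hat w_l$. This function is a multiple of $f_l$. So $\dist(f_j,f_l)\le\Delta/2+O(\theta)\le\Delta$, which contradicts $l\notin\cC$.

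Now view the functions $\hat w_j\in L^2(\R^d)$ as Gaussian states on $d$ modes. Apply a Gaussian unitary taking $\hat w_i$ to the vacuum, and pass to Bargmann functions on $\C^d$. The members of $\cC$ are within distance $2k\Delta$ of the vacuum. By Lemma~\ref{lem:gauss}(b), they satisfy the hypothesis of Lemma~\ref{lem:param} with $E'=O(d)$. That lemma and the claim show that they are at parameter distance at least $c\Delta/d$ from all other terms.

Let $G=\sum_{j\in T}\alpha_jw_j$ and $G_\cC=\sum_{j\in\cC}\alpha_jw_j$. We have $\norm{G_\cC}\ge\tau-O(\theta\cR)$. Hence $\norm{G_\cC-\alpha_*\hat w_i}\le2k\Delta\cR$ for some $|\alpha_*|\ge3\tau/4$.

Take any real affine $\ell$ with $\norm{\ell\hat w_i}=1$. In the Bargmann picture, multiplication by $\ell$ becomes $u_0+u^\top\xi+\bar u^\top\nabla$ with $u_0^2+\norm{u}^2=1$. So $D=\ell^2$ is elementary. Since $\norm{\ell^2\hat w_i}\le\sqrt3$,
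\[
    |(DG_\cC)(0)|=|\langle\ell^2\hat w_i,G_\cC\rangle|\ge3\tau/4-2\sqrt3\,k\Delta\cR\ge\tau/2\,.
\]
On the other hand, $[t^m](DG)(tg)=\langle e_m,\ell^2G\rangle$, where $e_m=(g^\top\xi)^m/m!$ is an $m$-photon vector of norm at most $1$. Its modulus is at most $\norm{\ell e_m}\,\norm{\ell G}\le3\sqrt{m+1}\,\norm{\ell G}$. Apply Proposition~\ref{prop:isolate} with $\eta=\tau/4$, using any $g$ for which it holds. We obtain $\norm{\ell G}\ge(nk\cR/\eps)^{-\poly(k)}$. Finally, $\norm{\ell G}^2=\ell^\top X_T\ell$, and $\norm{\ell f_i}\lesssim1$ by Lemma~\ref{lem:gauss}(b).
\end{proof}

\noindent Define $\cut(\wh X,\zeta)\triangleq\nu\,\ty^\top(\wh X+2\zeta\,\Id)^{-1}\ty$ if $\wh X+2\zeta\,\Id\succ0$, and $\cut(\wh X,\zeta)\triangleq0$ otherwise.

\begin{corollary}\label{cor:cut}
Suppose $H$ is good, $T\supseteq\cC$, and $\norm{\wh X-X_T}\le\zeta$. Then $h=\cut(\wh X,\zeta)$ satisfies:
\begin{enumerate}
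    \item[(a)] $\EW_i[h]\le\int h|f_i|^2\le\theta/(4dk)$.
    \item[(b)] If $\ell\in\R^{1+d}$ is a unit vector with $\ell^\top X_T\ell\le\zeta$, then $h\ge\frac{\nu}{4\zeta}\,\ell^2$ pointwise.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $X_T\prec\wh X+2\zeta\,\Id\preceq X_T+3\zeta\,\Id$. The lower bound and Lemma~\ref{lem:dominate} give $\int h|f_i|^2\le\nu(d+1)\Lambda$. Heterodyne noise can only increase the mean of $h$, so (a) follows. The upper bound and Cauchy--Schwarz give (b).
\end{proof}

\noindent Call a pair $(H_0,H_1)$ \emph{valid in round $r$} if $\EW_i[H_0]\le\theta$ and $\EW_i[H_1]\le r\theta/k$. For $r\le k$, the window $H_0+H_1$ is then good. The initial pair is valid in round $0$.

\begin{lemma}\label{lem:loop}
Suppose the loop in Line~\ref{step:loop} starts from a valid pair with $\det(\frac12\nabla^2(H_0+H_1))\ge(\theta/E)^d$, and all its estimates are accurate. Then both properties are preserved, and the loop exits through its test at a window with $X_{[k]}\succeq\zeta_0\Id$.
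\end{lemma}

\begin{proof}
Validity is preserved by Corollary~\ref{cor:cut}(a). Each update multiplies $\det(\frac12\nabla^2H)$ by at least $2(1-\frac1{4d})^d\ge3/2$. Symplectic maps have determinant $1$, so this determinant equals $\prod_a\omega_a^2$, which is at most $1$ by Eq.~\eqref{eq:good}. Hence there are at most $3d\ln(E/\theta)$ updates.

Suppose that at exit some unit vector $\ell$ has $\ell^\top X_{[k]}\ell\le\zeta_0$. Then $\norm{\ell f_i}^2\le\Lambda\zeta_0\le\theta$. By Eq.~\eqref{eq:good}, $|\ell_0|\le3\sqrt\theta$, and so $\norm{\ell'}\ge1/2$. Corollary~\ref{cor:cut}(b) gives $h\ge4\ell^2$. In the coordinates $y$, adding $h$ thus multiplies the determinant by at least $1+4\norm{\ell'}^2\ge2$. So the loop would not have exited.
\end{proof}

\subsection{Each guess discards a component}\label{sec:branch}

The loop may exit while the window is still much larger than $\phi_i$, because other components fill it. Say that an index $j$ is \emph{discarded} if $\EW_j[H_1]\ge\Theta$. Since $H_1$ only grows, discarding is permanent. A valid pair never discards $i$.

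\begin{lemma}\label{lem:branch}
Suppose $(H_0,H_1)$ is valid in round $r\le k-1$, that $X_{[k]}\succeq\zeta_0\Id$, and that $\omega_a<\delta^2$ for some $a$. Then with probability at least $1-1/(100k^2)$, Line~\ref{step:branch} creates a pair which is valid in round $r+1$ and discards a new index.
\end{lemma}

\begin{proof}
\emph{A thin direction.} By Eq.~\eqref{eq:het}, $-\log|f_i|^2$ equals $\norm{x}^2/2$ plus the real part of a holomorphic function of $z$. Its Laplacian in $(q_a,p_a)$ is therefore $2$. In the coordinates $y$, the inverse covariance of $|f_i|^2$ thus has a diagonal entry of size at least $1/\omega_a>\delta^{-2}$. Hence some unit vector $\ell\in\R^{1+d}$ has $\norm{\ell f_i}\le\delta$.

One of the $k+1$ intervals $(\kappa^{2e+2},\kappa^{2e}]$, $0\le e\le k$, contains none of the numbers $\norm{\ell f_j}$. For that $e$, let $s=\kappa^{2e+1}$ and $T=\{j:\norm{\ell f_j}\le\kappa s\}$. Then $\norm{\ell f_j}>s/\kappa$ for all $j\notin T$. Lemma~\ref{lem:gauss}(b) gives $\cC\subseteq T$. Also, $\ell^\top X_T\ell\le(\cR\kappa s)^2\le\zeta_1$.

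\emph{The set $T$ can be isolated.} Let $\gamma=c_0(\zeta_1/\cR^2)^2$, so that $\kappa/\gamma^2$ is a small constant. For a visible pair $(j,l)$, put $\lambda=\lambda_{jl}$, $m=\ell_0+\ell'^\top\mu_{jl}$, and $v=\ell'^\top S_{jl}\ell'$. Then
\begin{equation}\label{eq:char}
    \int e^{\mathrm it\ell}\,\overline{w_j}w_l=\lambda\exp(\mathrm itm-t^2v/2)\,.
\end{equation}
Suppose $j,l\in T$. Differentiating at $t=0$ and using Cauchy--Schwarz gives $|\lambda m|\le\kappa s$ and $|\lambda(v+m^2)|\le(\kappa s)^2$. Since $|\lambda|\ge\gamma$, we get $|m|\le s/20$ and $|v|\le s^2/20$.

Suppose instead that one of the indices, say $j$, is outside $T$. We claim that $|m|>s/10$ or $|v|>s^2/10$. If not, average Eq.~\eqref{eq:char} over $t\in[-1/s,1/s]$. The exponent on the right has modulus at most $0.15$, so Lemma~\ref{lem:gauss}(a) gives
\[
    \frac{|\lambda|}2\le\Bigl|\int\frac{\sin(\ell/s)}{\ell/s}\,\overline{w_j}w_l\Bigr|\le\bigl\|\min(1,s/|\ell|)\,f_j\bigr\|\lesssim\sqrt\kappa\,.
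\]
This contradicts $|\lambda|\ge\gamma$. So visible pairs inside and outside $T\times T$ are at parameter distance at least $s^2/20\ge\delta^2$. By Lemma~\ref{lem:list}, with the stated probability the list contains some $\wh X$ within $\zeta_1$ of $X_T$. Let $h=\cut(\wh X,\zeta_1)$. By Corollary~\ref{cor:cut}(a), the pair $(H_0,H_1+h)$ is valid in round $r+1$.

\emph{A new index is discarded.} Since $\ell^\top X_{[k]}\ell\ge\zeta_0$, some $j$ has $\norm{\ell w_j}^2\ge\zeta_0/\cR^2$. Suppose $j$ were already discarded. Then $\int\norm{y}^2|f_j|^2\ge\Theta-1$, so some coordinate $y_b$ has second moment at least $(\Theta-1)/d$. We have $\ell^2e^{-\norm{y}^2/2}\lesssim\min(1,y_b^{-2})$ pointwise. Lemma~\ref{lem:gauss}(a) would then give $\norm{\ell w_j}^2\lesssim\sqrt{d/\Theta}=\sqrt{c_3}\,\zeta_0/\cR^2$, a contradiction.

On the other hand, Corollary~\ref{cor:cut}(b) gives
\[
    \int h|f_j|^2\ge\frac{\nu}{4\zeta_1}\cdot\frac{\zeta_0}{\cR^2}=2\Theta\,.
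\]
The noise contribution $\int h|f_j|^2-\EW_j[h]$ does not depend on $j$, so it is at most $\int h|f_i|^2\le1$. Thus $\EW_j[h]\ge\Theta$, and the new pair discards $j$.
\end{proof}

\subsection{Recovering a component of low energy}\label{sec:refine}

Once the search reaches a frame adapted to $\cC$, one more call to \textsc{List} finds a member of $\cC$.

\begin{lemma}\label{lem:refine}
Given a frame and $E'\ge1$, there is a procedure \textsc{Refine} which outputs a list of Gaussian states using $(nE'/\Delta)^{\poly(k)}$ time and copies. If $\int\norm{x}^2|f_j|^2\le E'$ in this frame for all $j\in\cC$, then with probability at least $1-1/(100k^2)$, some listed state is within distance $\Delta$ of a member of $\cC$.
\end{lemma}

\begin{proof}
Recall that $k\cR/\tau\le1/\Delta$. Let $u=(\Delta/E')^{C_2}$, and use the window $H=u^2\norm{x}^2$ in the given frame, so that $y=ux$. Split $\cC$ into connected components at scale $u$ in place of $\Delta$. One of these, say $T$, has $\norm{\psi_T}\ge\tau/k$. For $j\in T$, Lemma~\ref{lem:gauss}(c) gives $\norm{w_j-f_j}\le u$. So every pair $(j,l)\in T\times T$ has $|\lambda_{jl}|\ge1/2$, and then $\norm{\mu_{jl}}\le2$ by Eq.~\eqref{eq:term}.

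We first show that $T\times T$ is at parameter distance at least $u^6$ from all other pairs. Let $Q_j(z)$ be the exponent of the Bargmann function of $\phi_j$, without its constant term. For every pair, writing the exponent of $\overline{w_j}w_l$ in two ways gives
\begin{equation}\label{eq:exponent}
    -\tfrac12y^\top S_{jl}^{-1}y+y^\top S_{jl}^{-1}\mu_{jl}=-\tfrac{1+u^2}2\norm{x}^2+\overline{Q_j(z)}+Q_l(z)\,.
\end{equation}
In particular, $\norm{S_{jl}^{-1}}\lesssim u^{-2}$ for every pair. Suppose $(j',l')$ is within parameter distance $u^6$ of $(j,l)\in T\times T$. Then $S^{-1}$ and $S^{-1}\mu$ differ by $O(u^2)$ between the two pairs. By Eq.~\eqref{eq:exponent}, the function $\overline{Q_j-Q_{j'}}+Q_l-Q_{l'}$ is $O(u^3)$ for $\norm{z}\le1$. Its four homogeneous parts have different frequencies under $z\mapsto e^{\mathrm i\vartheta}z$, so each of them is $O(u^3)$. Lemma~\ref{lem:param} now gives $\dist(\phi_j,\phi_{j'})\le u$ and $\dist(\phi_l,\phi_{l'})\le u$. Hence $j',l'\in T$.

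It follows that, with the stated probability, $\textsc{List}(H,u^6,u^3)$ contains a matrix within $u^3$ of $X_T$. Let $\tx=(1,x)$. Rescaling that matrix gives $\int\tx\tx^\top|\sum_{j\in T}\alpha_jw_j|^2$ up to error $u$.

Fix $j_0\in T$, and write $\sum_{j\in T}\alpha_jw_j=\alpha_*f_{j_0}+e$, where $\norm{e}\le k u\cR$ and $\tau/2k\le|\alpha_*|\le\cR$. Lemma~\ref{lem:gauss}(c) gives $\int\norm{\tx}^4|e|^2\lesssim(\cR E')^2$. By Cauchy--Schwarz, $\int\norm{\tx}^2|e|^2\lesssim ku\cR^2E'$. So the rescaled matrix is within $O(\cR^2E'\sqrt{ku})$ of $|\alpha_*|^2\int\tx\tx^\top|f_{j_0}|^2$.

Dividing by the top-left entry gives the mean and covariance of $|f_{j_0}|^2$ to error $\sqrt u\,\poly(E'/\Delta)$. This covariance is at least $\Id/2$. Inverting it therefore gives the nonconstant part of $\log|f_{j_0}|^2$, namely $-\norm{x}^2/2+Q_{j_0}+\overline{Q_{j_0}}$, with error of the same form. We read off $Q_{j_0}$ as the holomorphic part. For large $C_2$, Lemma~\ref{lem:param} shows that the result defines a Gaussian state within $\Delta$ of $\phi_{j_0}$. \textsc{Refine} performs this computation for every listed matrix, skipping those for which it does not define a state.
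\end{proof}

\subsection{Putting everything together}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a big cluster $\cC$ and $i\in\cC$, and follow one path through the search from the initial pair. In each round, Lemma~\ref{lem:loop} gives a valid pair with $X_{[k]}\succeq\zeta_0\Id$. If some $\omega_a<\delta^2$, we move to the pair given by Lemma~\ref{lem:branch}. This move does not decrease the determinant, so Lemma~\ref{lem:loop} applies again. Each move discards a new index other than $i$. So in some round $r\le k-1$, all $\omega_a$ are at least $\delta^2$.

In that frame, Eq.~\eqref{eq:good} and Lemma~\ref{lem:gauss}(b) give $\int\norm{x}^2|f_j|^2\le O(\theta/\delta^2)\le\delta^{-2}$ for all $j\in\cC$. By Lemma~\ref{lem:refine}, the set $\mathcal P$ receives a state within $\Delta$ of a member of $\cC$.

This path relies on at most $k$ calls to \textsc{List} and on $O(kd\log(E/\theta))$ estimates of $X_{[k]}$, each made with fresh copies. Give each estimate failure probability $c/(k^2d\log(E/\theta))$. By a union bound, with probability at least $0.95$ the paths for all big clusters succeed. No guarantee is needed on any other path.

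In the last line of the algorithm, we enumerate all combinations $\varphi$ of at most $k$ states of $\mathcal P$, with coefficients from an $(\eps/20k)$-net of the disc of radius $\cR$. By Lemma~\ref{lem:suffice}, one of them has $\norm{\varphi-\psi}\le\eps/10$. Apply Lemma~\ref{lem:test} to all pairs of states in $\mathcal P$, with error $c\eps^2/(k\cR)^2$ and total failure probability $0.05$. This gives every $\norm{\varphi}^2$ and $|\langle\varphi|\psi\rangle|^2$ to within $c\eps^2$. Among the candidates whose estimated $\norm{\varphi}^2$ lies in $[1/2,2]$, we choose the one with the largest estimate of $|\langle\varphi|\psi\rangle|^2/\norm{\varphi}^2$. The state $\varphi/\norm{\varphi}$ then has fidelity at least $1-\eps^2$ with $\psi$, and so trace distance at most $\eps$.

It remains to bound the cost. By Eq.~\eqref{eq:params}, each call to \textsc{List} or \textsc{Refine} has cost and output size $(nk\cR/\eps)^{\poly(k)}$. The search has depth $k$, so a bound of the same form holds for the number of pairs processed, for $|\mathcal P|$, and for the final enumeration. The energy enters only through the $O(d\log(E/\theta))$ iterations of each loop and the logarithm of their inverse failure probability. The total is $(nk\cR/\eps)^{\poly(k)}\log E\log\log E$.
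\end{proof}

\begin{remark}
If a polynomial dependence on the energy is acceptable, the search can be skipped. In the laboratory frame, Lemma~\ref{lem:refine} applies to every big cluster with $E'=2E$. Plain non-adaptive heterodyne detection therefore already produces a suitable $\mathcal P$ in time $(nk\cR E/\eps)^{\poly(k)}$.

The polynomial in our exponent has large degree, and we have not tried to reduce it. We also do not know whether the dependence on $\cR$ can be removed, or whether $\log E$ can be improved to a doubly logarithmic dependence, as it can for $k=1$~\cite{BMEM25}.
\end{remark}

\end{document}
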